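# A Short Proof of the Impossibility of Strategy-proof Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner groups individuals according to their reported locations in the plane and chooses an efficient site for one public facility per group. Perote-Peña and Perote (2003) showed that if nearby individuals must be grouped together and remote ones left alone, then every such procedure is manipulable on the domain of continuous single-peaked preferences. We prove their theorem in a few lines, with one economy and one false report, and without determining the efficient sites of any group of two or more. The proof covers every society with at least two members. A second short argument shows that Euclidean preferences with collinear peaks already suffice.

**JEL classification numbers:** C44, D70.

**Keywords:** clustering, strategy-proofness, single-peaked preferences, facility location.

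## 1 Introduction

Consider a planner who asks the residents of a region where they live, divides them into neighborhoods, and builds a school for each neighborhood. Residents who report nearby addresses must share a school, while a resident who reports an address far from all others gets a school at that address. Would anyone want to lie? For a single facility on a line, efficient rules that make honesty a dominant strategy are well known (see Moulin (1980)), and Border and Jordan (1983) describe non-manipulable rules for separable preferences in several dimensions. When the reports also determine the groups, Perote-Peña and Perote (2003, Theorem 6) obtain a negative result. With three or more agents who may have any continuous single-peaked preferences on the plane, no method that obeys the two grouping requirements and is efficient within groups is strategy-proof.

Their proof is the only one we know of. It introduces four utility functions, determines the whole partition at one economy, and computes the Pareto-efficient locations for a cluster of two agents. It then treats two cases with different manipulations: either the first agent withdraws to a cluster of her own, or the second joins the rest of society.

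This note needs only the withdrawal. Put everybody on a north–south road, and let east–west travel be very cheap. Two neighbors with different addresses share a school, so one of them must travel at least half of the distance between their homes. She would rather have a school of her own far to the east, and she gets it by claiming to live there. This removes the Pareto computation, the second manipulation and the need for a third agent.

The ingredients have earlier sources. Withdrawing to a remote peak, elongated indifference curves, and comparing the common location with the midpoint of two peaks all appear in Perote-Peña and Perote (2003). Reasoning from the outcomes an agent can secure by changing her report is the option set technique (see Barberà and Peleg (1990) and, for Euclidean preferences, Bordes, Laffond and Le Breton (2012)). Our simplification is to make the cheap direction *perpendicular* to the line of peaks, so that the same way out is open to every agent.

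The next section gives the model and the proof. It ends with an independent argument showing that Euclidean preferences with all peaks on one line are also enough.

## 2 The model and the results

We use the model of Perote-Peña and Perote (2003), except that the society $N=\{1,\dots,n\}$ may have any size $n\ge 2$, where they take $n\ge 3$. Write $E$ for the real line and $d$ for the Euclidean distance on $E^2$. Agent $i$ has a preference relation $R_i$ on $E^2$, with strict part $P_i$. The domain $\Re$ consists of the continuous preferences that have a *peak* $p(R_i)\in E^2$ such that, for every $x\ne p(R_i)$,

(1) $p(R_i)\,P_i\,x$;

(2) $[\lambda p(R_i)+(1-\lambda)x]\,P_i\,x$ for all $\lambda\in(0,1)$.

For any norm $\|\cdot\|$ and any point $p$, the continuous utility function $u(x)=-\|x-p\|$ represents a preference in $\Re$ with peak $p$. Indeed, $u$ is zero at $p$ and negative elsewhere, and $u(\lambda p+(1-\lambda)x)=(1-\lambda)u(x)$. We call the preference *Euclidean* if the norm is Euclidean.

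An *economy* is a profile $\mathbf R\in\Re^n$, and $p(\mathbf R)$ is its vector of peaks. A *clustering technique* $C$ assigns to each $\mathbf x=(x_1,\dots,x_n)\in E^{2n}$ a partition $C(\mathbf x)$ of $N$ into *clusters*.

**Definition 1** *A clustering technique $C$ is **admissible** if there are constants $D,\delta>0$ such that, for all $\mathbf x\in E^{2n}$:*

*(i) if $d(x_i,x_j)\ge D$ for every $j\ne i$, then $\{i\}$ is a cluster of $C(\mathbf x)$;*

*(ii) if $d(x_i,x_j)\le\delta$, then $i$ and $j$ are in the same cluster of $C(\mathbf x)$.*

The constants $D$ and $\delta$ are the $\widehat d$ and $\widetilde d$ of the original paper.

**Definition 2** *A **public location function** for $C$ is a map $L=(L_1,\dots,L_n):\Re^n\to E^{2n}$ such that, for every economy $\mathbf R$ and every cluster $S$ of $C(p(\mathbf R))$:*

*(i′) $L_i(\mathbf R)$ is the same location for all $i\in S$;*

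*(ii′) no point of $E^2$ is strictly preferred to that location by all members of $S$.*

By (1) and (ii′), an agent who is alone in her cluster receives her reported peak. We make no other use of efficiency.

**Definition 3** *An **allocation method** $(C,L)$ consists of an admissible clustering technique and a public location function for it.*

**Definition 4** *Agent $i$ **manipulates** $(C,L)$ at $\mathbf R$ by reporting $R_i'\in\Re$ if $L_i(R_i',\mathbf R_{-i})\,P_i\,L_i(\mathbf R)$. The method is **strategy-proof** if this never happens.*

We can now state and prove the theorem.

**Theorem 5 (Perote-Peña and Perote (2003), for $n\ge3$)** *For every $n\ge2$, no allocation method on $\Re^n$ is strategy-proof.*

**Proof.** Let $(C,L)$ be an allocation method. Put $t_1=0$ and $t_j=\delta$ for $j\ge2$, and give each agent $j$ the preference with peak $(0,t_j)$ represented by

$$u_j(s,t)=-\frac{\delta}{3D}\,|s|-|t-t_j|.$$

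By (ii) and (i′), agents 1 and 2 receive the same location $(s,t)$. Since $t_2-t_1=\delta$, some $i\in\{1,2\}$ has $|t-t_i|\ge\delta/2$, so her utility is at most $-\delta/2$.

Let her report instead any preference in $\Re$ with peak $(D,t_i)$. All other peaks lie on the vertical axis, hence at distance at least $D$ from this point. By (i) she is alone in her cluster, so she receives $(D,t_i)$. Her true utility is now $-\delta/3>-\delta/2$, and she has manipulated. ■

This completes the proof of the original theorem. The false peak above leaves the line of true peaks, and the preferences weight the two directions unequally. The following complement shows that the impossibility depends on neither feature. The idea is to pull two agents almost as far apart as the clustering technique allows without separating them, so that each can withdraw by a small exaggeration.

**Theorem 6** *Let $n\ge2$. Every allocation method can be manipulated at an economy of Euclidean preferences with peaks on the horizontal axis, by a report that is also Euclidean with peak on that axis.*

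**Proof.** Decreasing $\delta$ preserves (ii), so assume $\delta\le D$. For $(a,b)\in[0,2D]^2$, consider the Euclidean economy in which agent 1 has peak $(-a,0)$, agent 2 has peak $(b,0)$, and each $h\ge3$ has peak $(hD,0)$. By (i), each $h\ge3$ is alone. Hence either $\{1,2\}$ is a cluster, or agents 1 and 2 are both alone and receive their peaks.

Let $T$ be the set of pairs $(a,b)\in[0,2D]^2$ for which $\{1,2\}$ is a cluster. By (ii), $(0,\delta)\in T$. By (i) applied to agent 1, $a+b<D$ on $T$. Thus $M=\sup\{a+b:(a,b)\in T\}$ is finite and at least $\delta$, and we can fix $(a,b)\in T$ with

$$a+b>M-\frac{\delta}{3}\ge\frac{2\delta}{3}.$$

Take the corresponding economy as the true one. The peaks of agents 1 and 2 are more than $2\delta/3$ apart, so their common location is at distance greater than $\delta/3$ from one of these peaks.

The pairs $(a+\delta/3,\,b)$ and $(a,\,b+\delta/3)$ lie in $[0,2D]^2$. They are not in $T$, because their coordinates sum to more than $M$. So either agent, by moving her reported peak outward by $\delta/3$, is left alone and receives a location at distance exactly $\delta/3$ from her true peak. At least one of them gains by doing so. ■

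## References

[1] Barberà, S. & B. Peleg (1990): "Strategy-proof voting schemes with continuous preferences". Social Choice and Welfare 7, 31–38.

[2] Border, K.C. & J.S. Jordan (1983): "Straightforward elections, unanimity and phantom voters". Review of Economic Studies 50, 153–170.

[3] Bordes, G., G. Laffond & M. Le Breton (2012): "Euclidean preferences, option sets and strategy proofness". Toulouse School of Economics Working Paper 12-302.

[4] Moulin, H. (1980): "On strategy-proofness and single peakedness". Public Choice 35, 437–455.

[5] Perote-Peña, J. & J. Perote (2003): "The impossibility of strategy-proof clustering". Documento de Trabajo E2003/08, Fundación Centro de Estudios Andaluces.
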